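# Action Value Gradient Is Off-Policy by One Step: Divergence and an Exact Trust Region

Claude

*Autonomous unpublished manuscript*

## Abstract

Action Value Gradient (AVG) learns from one transition at a time and is regarded as an on-policy method. However, it bootstraps from an action that is sampled before the actor update and never executed. We show that this one-step mismatch can destroy stability. On a three-state problem with a linear critic and unit-norm features, AVG diverges almost surely from every initialization, however small its constant step sizes are. We then determine how far the policy may move in one step. For squashed normal policies of fixed variance, a per-step KL bound $k$ guarantees stability on all well-excited problems, at small critic step sizes, if and only if $k\le\log(1/\gamma)$. Above this value, even a projected actor with two-timescale step sizes can make the critic diverge. Finally, we give two remedies that stabilize well-excited problems at every actor step size: sampling the bootstrap action after the actor update, and making the actor scale-invariant.

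## 1 Introduction

An agent that learns on a small onboard computer may be unable to store and replay its experience. Vasan et al. (2024) introduced AVG for this setting. It combines the reparameterization gradient with normalization, and it needs neither a replay buffer nor a target network. Its authors classify it as on-policy and hypothesize that it converges (their Appendix A.3). The classification matters because linear temporal difference (TD) learning converges on-policy (Tsitsiklis and Van Roy, 1997) and can diverge off-policy (Baird, 1995).

AVG draws two actions in every state. The first supplies the bootstrap target and is discarded. The actor is then updated, and the second action is drawn and executed. The critic therefore evaluates one policy while the agent follows the next. The convergence theorem of Vasan et al. (2024), which extends Xiong et al. (2022), does not encounter this mismatch, since it assumes independent samples from the stationary distribution of the current policy.

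We ask whether the discarded action is harmless and, if not, how much the policy may change between the two draws. A small actor step size does not settle the question, because the reparameterization gradient scales with the critic's weights. A large critic widens the mismatch, and the mismatch can enlarge the critic.

In Sec. 3, we show that this feedback can make AVG diverge with probability one. In Sec. 4, we prove that the largest safe per-step KL divergence is exactly $\log(1/\gamma)$. We also show that reordering the updates removes the restriction, and that a normalized actor needs no explicit restriction. The stability results hold along a single trajectory with an unprojected critic. Earlier analyses typically project the critic or damp the actor when the critic is large (Wu et al., 2020; Konda and Tsitsiklis, 2003). Appendix A discusses the closest work, and Appendices B and C contain the proofs.

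## 2 Background

We consider a continuing Markov decision process with actions in $(-1,1)^m$ and discount factor $\gamma\in(0,1)$. The actor $\pi_\theta$ is a squashed normal policy,
$$f_\theta(\xi;s)=\tanh\big(\mu_\theta(s)+\sigma_\theta(s)\xi\big),\qquad \xi\sim\mathcal N(0,I).$$
The critic is $Q_w(s,a)=w^\top\phi(s,a)$, where $\phi$ is differentiable in $a$ and $\|\phi(s,a)\|=1$. This is the output layer of a network with *penultimate normalization* (Bjorck et al., 2022) whose input normalization and hidden layers are held fixed.

Let $\alpha$ and $\beta$ be the critic and actor step sizes, and let $\eta\ge0$ be the entropy coefficient. Write $\phi_t=\phi(S_t,A_t)$ and $\phi'_t=\phi(S_{t+1},A'_t)$.

**Algorithm 1 (one step of AVG).**

1. Execute $A_t=f_{\theta_t}(\xi_t;S_t)$ and observe $R_{t+1},S_{t+1}$.
2. Draw $A'_t=f_{\theta_t}(\xi'_t;S_{t+1})$ and set $r_t=R_{t+1}-\gamma\eta\log\pi_{\theta_t}(A'_t|S_{t+1})$.
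3. Set $\delta_t=r_t+(\gamma\phi'_t-\phi_t)^\top w_t$ and $w_{t+1}=w_t+\alpha\delta_t\phi_t$.
4. Set $\theta_{t+1}=\theta_t+\beta g_t$, where
$$g_t=\nabla_\theta\big[Q_{w_{t+1}}(S_t,f_\theta(\xi_t;S_t))-\eta\log\pi_\theta(f_\theta(\xi_t;S_t)|S_t)\big]_{\theta=\theta_t}.$$

AVG also divides $\delta_t$ by a running scale. That scale stays at $1$ until episodes have ended, so it does not appear in a continuing task.

Initializations are deterministic. We write $\mathbb E_t$ for expectation given the history $\mathcal F_t$ before $\xi_t$ is drawn. The laws of the bootstrap action $A'_t$ and of the executed action $A_{t+1}$ are
$$\nu_t=\pi_{\theta_t}(\cdot|S_{t+1}),\qquad \pi_t^+=\pi_{\theta_{t+1}}(\cdot|S_{t+1}).$$
We call a run *stable* if $\sup_t\mathbb E\|w_t\|<\infty$.

## 3 Instability from the Discarded Action

AVG differentiates the critic at the action on which the critic has just been trained. With unit-norm features, that training step has no effect on the derivative.

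**Lemma 1.** *Replacing $w_{t+1}$ by $w_t$ in line 4 leaves $g_t$ unchanged.*

*Proof.* The two action gradients at $A_t$ differ by $\frac{\alpha\delta_t}{2}\nabla_a\|\phi(S_t,a)\|^2\big|_{a=A_t}=0$. ∎

The bootstrap action behaves differently. Both of our counterexamples use scalar actions, independent $\mathcal N(0,1)$ rewards, and
$$f_\theta(\xi;s)=\tanh(\theta+\xi),\qquad \phi=\big(h,\sqrt{1-h^2}\big),\qquad w=(x,y),\tag{1}$$
where $\theta\in\mathbb R$ and $0\le h(s,a)\le\frac12$. The first has three states.

| State | $h(s,a)$ | Next state |
|---|---|---|
| 0 | $0$ | 1 with probability $1-a^2$, otherwise 0 |
| 1 | $\varepsilon(1-a^2)$ | 2 |
| 2 | $\frac12(1-a^2)$ | 0 |

**Theorem 1 (Almost sure divergence).** *For every $\gamma\in(0,1)$ there is $\varepsilon\in(0,\frac12]$ with the following property. For all $\alpha\in(0,1]$, all $\beta,\eta>0$ with $\eta\beta\le\frac12$, and every initialization, AVG on the three-state problem satisfies $\|w_t\|\to\infty$ almost surely.*

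The transition from state 1 to state 2 tends to increase the first feature and so inflates $|x|$, as in the example of Tsitsiklis and Van Roy (1996). Under a fixed policy, the update in state 2 would correct this. In AVG, the actor step in state 1 scales with $x$ and saturates the tanh when $|x|$ is large. The action executed in state 2 then has $h\approx0$, and the correction is lost. Entropy regularization brings the actor back while the agent waits in state 0, and the cycle repeats. The reward noise is needed only to start the cycle from an arbitrary initialization.

## 4 Stabilizing the Critic

We use a single-trajectory form of the usual nondegeneracy condition on the features, together with a moment bound. We call a problem *well-excited* if its runs satisfy the following assumption.

**Assumption 1.** There are $N\in\mathbb N$ and $\lambda,B>0$ such that, almost surely for all $t$,
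$$\mathbb E_t\sum_{j=0}^{N-1}\phi_{t+j}\phi_{t+j}^\top\succeq\lambda NI,\qquad \mathbb E_t\,r_t^2\le B^2.$$

### 4.1 An Exact Trust Region

Suppose first that the movement of the policy is limited, as in trust-region methods (Schulman et al., 2015). Let $\chi^2(\nu\|\pi)=\int(d\nu/d\pi)^2d\pi-1$. When $\sigma_\theta$ does not depend on $\theta$, the normal density gives $1+\chi^2(\nu_t\|\pi_t^+)=\exp\big(2\,\mathrm{KL}(\nu_t\|\pi_t^+)\big)$.

**Theorem 2 (Exact trust region).**

*(a) There is $\alpha_0=\alpha_0(\gamma,N,\lambda,B)>0$ with the following property. Replace line 4 by any rule that depends on the history. If Assumption 1 holds, $\alpha\le\alpha_0$, and*
$$\chi^2(\nu_t\|\pi_t^+)\le\gamma^{-2}-1\quad\text{for all }t,\tag{2}$$
*then $\sup_t\mathbb E\|w_t\|^2<\infty$. For fixed variance, (2) is the condition $\mathrm{KL}(\nu_t\|\pi_t^+)\le\log(1/\gamma)$.*

*(b) Let $k>\log(1/\gamma)$ and $\eta\ge0$. There is a problem of the form (1) on which AVG, with $\theta$ projected onto $[0,\sqrt{2k}]$, satisfies Assumption 1 and $\mathrm{KL}(\nu_t\|\pi_t^+)\le k$ for all $t$. Nevertheless, for all sufficiently small $\alpha$, all $\beta>0$ and every initialization:*

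- *With constant step sizes, $\|w_t\|\to\infty$ almost surely.*
- *With step sizes $\alpha_t=\alpha(1+t)^{-p}$ and $\beta_t=\beta(1+t)^{-q}$, for any $0\le p<1$ and $q\ge0$, we have $\liminf_t t^{p-1}\log\|w_t\|>0$ with positive probability.*

For $\gamma=0.99$, the threshold is about $0.01$ nats, which corresponds to a mean shift of about $0.14$ standard deviations. Part (a) includes the boundary case, learned variances and any actor optimizer. Part (b) includes Robbins–Monro schedules with a slow actor, such as $p=0.6$ and $q=1$. The harmful sequence of policies is generated by the reparameterization gradient itself.

### 4.2 Updating the Actor First

By Lemma 1, the actor does not need to wait for the critic. Define *actor-first AVG* by running Algorithm 1 in the order 1, 4, 2, 3, with $w_t$ in line 4 and $\theta_{t+1}$ in line 2. It has the same actor update and the same cost as AVG. The only change is that the bootstrap law becomes $\nu_t=\pi_t^+$.

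**Theorem 3.** *Under Assumption 1, actor-first AVG satisfies $\sup_t\mathbb E\|w_t\|^2<\infty$ for all $\alpha\le\alpha_0$, whatever the actor's step sizes or update rule.*

### 4.3 Normalizing the Actor

With a positively homogeneous activation, penultimate normalization makes the policy invariant to rescaling the penultimate layer's parameters. The next assumption idealizes an actor in which only such parameters are trained.

**Assumption 2.** The functions $\mu_\theta(s)$ and $\log\sigma_\theta(s)$ are continuously differentiable in $\theta\ne0$ and unchanged when $\theta$ is multiplied by a positive number. On $\|\theta\|=1$, their $\theta$-derivatives and $\log\sigma_\theta(s)$ itself are bounded by $L$, uniformly in $s$. Also, $\|\nabla_a\phi\|\le L$.

**Theorem 4.** *There is $\alpha_1=\alpha_1(\gamma,N,\lambda,B,L,m)>0$ such that, under Assumptions 1 and 2, Algorithm 1 is stable for all $\alpha\le\alpha_1$, all $\beta>0$ and all $\theta_0\neq0$.*

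Individual steps may violate (2) here. However, every large policy change increases $\|\theta_t\|$, and this slows the actor faster than the mismatch can enlarge the critic.

The problem of Theorem 2(b) separates these variants. Projected AVG diverges on it, and projected actor-first AVG is stable. AVG is also stable if the same set of policies is parameterized by $\mu_\theta=\sqrt{k/2}\,(1+\theta^{(1)}/\|\theta\|)$ with $\theta\in\mathbb R^2\setminus\{0\}$.

## 5 Conclusion

Discarding the bootstrap action makes AVG off-policy by one actor step, and this is enough for divergence. For policies of fixed variance, the tolerable policy change is exactly $\log(1/\gamma)$ nats per step. Sampling the bootstrap action after the actor update removes the mismatch at no cost.

**Limitations and Future Work** Our critic is linear in fixed features and uses plain TD updates, whereas the experiments of Vasan et al. (2024) train deep networks with Adam. The counterexamples are constructed and use a fixed variance. Their divergence may take very long to begin, and we do not claim that it occurs on benchmarks. The stability theorems bound moments and do not establish convergence of the actor. They require Assumption 1, so they do not cover the three-state problem, where the agent waits arbitrarily long in one state. Extending the threshold to learned features remains open.

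## References

- Arora, S., Li, Z., and Lyu, K. (2019). Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*.
- Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. *ICML*.
- Bjorck, J., Gomes, C., and Weinberger, K. (2022). Is high variance unavoidable in RL? A case study in continuous control. *ICLR*.
- Gordon, G. (2000). Reinforcement learning with function approximation converges to a region. *NeurIPS*.
- Hamza, I. and Chen, Z. (2026). Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639.
- Konda, V. and Tsitsiklis, J. (2003). On actor-critic algorithms. *SIAM Journal on Control and Optimization*.
- Lee, W.-C. and Orabona, F. (2026). A single stepsize suffices for unprojected linear TD(0). arXiv:2606.24981.
- Melo, F., Meyn, S., and Ribeiro, M. I. (2008). An analysis of reinforcement learning with function approximation. *ICML*.
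- Perdomo, J., Krishnamurthy, A., Bartlett, P., and Kakade, S. (2022). A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236.
- Rummery, G. and Niranjan, M. (1994). On-line Q-learning using connectionist systems. Technical report, University of Cambridge.
- Schapire, R. and Warmuth, M. (1996). On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning*.
- Schulman, J., et al. (2015). Trust region policy optimization. *ICML*.
- Sharifnassab, A., Elsayed, M., De Asis, K., Mahmood, A. R., and Sutton, R. (2026). Intentional updates for streaming reinforcement learning. arXiv:2604.19033.
- Tsitsiklis, J. and Van Roy, B. (1996). Feature-based methods for large scale dynamic programming. *Machine Learning*.
- Tsitsiklis, J. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*.
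- Vasan, G., et al. (2024). Deep policy gradient methods without batch updates, target networks, or replay buffers. *NeurIPS*. arXiv:2411.15370.
- Wu, Y., Zhang, W., Xu, P., and Gu, Q. (2020). A finite-time analysis of two time-scale actor-critic methods. *NeurIPS*.
- Xiong, H., Xu, T., Zhao, L., Liang, Y., and Zhang, W. (2022). Deterministic policy gradient: Convergence analysis. *UAI*.
- Zorba, D., Šiška, D., and Szpruch, L. (2026). Mirror descent actor-critic methods for entropy regularised MDPs in general spaces: Stability and convergence. arXiv:2602.10838.

## A Related Theoretical Works

We start with boundedness of the critic. Konda and Tsitsiklis (2003) bootstrap from the executed action and shrink the actor step as the critic grows. Wu et al. (2020) project the critic. Among recent results without such a projection, Lee and Orabona (2026) treat a fixed policy, Hamza and Chen (2026) treat a tabular critic with a fixed behavior policy, and Zorba et al. (2026) study stability with a mirror descent actor. Gordon (2000) proves boundedness of linear SARSA when the policy changes only between trajectories. To our knowledge, no earlier work shows divergence caused by the discarded action or identifies its threshold.

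Sufficient conditions for off-policy stability that compare feature covariances up to a factor $\gamma^2$ are well known (Melo et al., 2008; see also Perdomo et al., 2022). Condition (2) is similar in spirit. It involves only the two action laws, permits policies that change adaptively, and is shown to be sharp for AVG's own actor. Sharifnassab et al. (2026) control the per-step policy change of streaming likelihood-ratio methods and evaluate the approach empirically.

We borrow three further ideas. Matching the bootstrap law to the executed law is the principle behind SARSA (Rummery and Niranjan, 1994). Analyzing TD along a trajectory without stationarity goes back to Schapire and Warmuth (1996). The growth of scale-invariant weights as an automatic step-size decay was analyzed for optimization by Arora et al. (2019).

## B Proofs of the Stability Results

Throughout the appendices, $C$ and $c$ denote positive constants that may change from line to line.

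### B.1 Supporting Lemma for Proving Theorems 2(a), 3 and 4

Let $d_t=0$ if the inequality in (2) holds at time $t$, and let $d_t=\mathrm{TV}(\nu_t,\pi_t^+)$ otherwise. For every function $u$ from actions to $[0,1]$,
$$\gamma\int u\,d\nu_t\le\gamma\int u\,d\pi_t^++\sqrt{1-\gamma^2}\sqrt{\mathrm{Var}_{\pi_t^+}(u)}+d_t.\tag{3}$$
In the first case, this is Cauchy–Schwarz for the covariance of $u$ and $d\nu_t/d\pi_t^+$. In the second, it follows from the definition of total variation. Put $V_t=1+\|w_t\|^2$.

**Lemma 2.** *Suppose Assumption 1 holds, with either update order and any actor rule. There are $n,C,\alpha_0$, depending only on $\gamma,N,\lambda,B$, such that for $\alpha\le\alpha_0$,*
$$\mathbb E_t\max_{j\le n}\|w_{t+j}-w_t\|^2\le C\alpha^2V_t,\tag{4}$$
$$\mathbb E_tV_{t+n}\le(1-\alpha+2\alpha D_t)V_t+C\alpha,\qquad D_t:=\mathbb E_t\sum_{j<n}d_{t+j}.\tag{5}$$

*Proof.* **Step I: Telescoping with frozen weights.** Fix an $\mathcal F_t$-measurable unit vector $e$. Set $a_j=|e^\top\phi_{t+j}|$ and $a'_j=|e^\top\phi'_{t+j}|$, both in $[0,1]$. Let $m_j$ and $v_j^2$ be the mean and variance of $|e^\top\phi(S_{t+j+1},\cdot)|$ under $\pi^+_{t+j}$. Then
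$$\mathbb E_tm_j=\mathbb E_ta_{j+1},\qquad \mathbb E_t(m_j^2+v_j^2)=\mathbb E_ta_{j+1}^2.$$
Since $a_j$ is known before $A'_{t+j}$ is drawn, (3) gives
$$\begin{aligned}
\gamma\,\mathbb E_ta_ja'_j&\le\mathbb E_t\big[\gamma a_jm_j+\sqrt{1-\gamma^2}\,a_jv_j+d_{t+j}\big]\\
&\le\mathbb E_t\big[\gamma a_jm_j+\tfrac12(1-\gamma^2)a_j^2+\tfrac12v_j^2+d_{t+j}\big]\\
&=\mathbb E_t\big[\tfrac12a_j^2+\tfrac12a_{j+1}^2-\tfrac12(m_j-\gamma a_j)^2+d_{t+j}\big].
\end{aligned}$$
Let $n$ be a multiple of $N$. Using $a_j\ge a_j^2$ and Assumption 1,
$$\sum_{j<n}\mathbb E_t(m_j-\gamma a_j)\ge(1-\gamma)\sum_{j<n}\mathbb E_ta_j-1\ge(1-\gamma)\lambda n-1.$$
Fix $n$ so large that the right side is at least $\sqrt{3n}$. Cauchy–Schwarz then gives $\sum_{j<n}\mathbb E_t(m_j-\gamma a_j)^2\ge3$. Summing over $j$ yields
$$\sum_{j<n}\mathbb E_t(\gamma a_ja'_j-a_j^2)\le\tfrac12-\tfrac32+D_t=D_t-1.\tag{6}$$

**Step II: Letting the weights move.** Take $\alpha\le1$. Each update satisfies
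$$\|w_{t+j+1}-w_{t+j}\|\le\alpha\big(|r_{t+j}|+2\|w_t\|+2\|w_{t+j}-w_t\|\big).$$
Hence $\max_{j\le n}\|w_{t+j}-w_t\|\le3^n\alpha\sum_{j<n}(|r_{t+j}|+2\|w_t\|)$, which proves (4). Next,
$$V_{t+n}-V_t=2\alpha\sum_{j<n}(w_t^\top\phi_{t+j})\delta_{t+j}+\|w_{t+n}-w_t\|^2.$$
Replace $w_{t+j}$ by $w_t$ inside $\delta_{t+j}$, bound the error by (4), and apply (6) with $w_t=\|w_t\|e$. This gives
$$\mathbb E_tV_{t+n}\le V_t+2\alpha(D_t-1)\|w_t\|^2+2\alpha nB\|w_t\|+C\alpha^2V_t.$$
Now use $2nB\|w_t\|\le\frac12\|w_t\|^2+2n^2B^2$ and take $C\alpha_0\le\frac12$ to obtain (5). ∎

### B.2 Proof of Theorems 2(a) and 3

In both cases $d_t=0$ for all $t$. By (5), $\mathbb EV_t$ is bounded along multiples of $n$, and (4) covers the remaining times. ∎

### B.3 Proof of Theorem 4

The constants in this proof do not depend on $\alpha$, $\beta$ or $\theta_0$.

**Step I: Consequences of scale invariance.** Let $\omega_t=\beta\|g_t\|/\|\theta_t\|$. The objective in line 4 is homogeneous of degree zero in $\theta$. Its gradient is therefore orthogonal to $\theta$ and homogeneous of degree $-1$. Coordinatewise,
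$$-\log\pi_\theta(f_\theta(\xi;s)|s)=\sum_i\big[\tfrac12\xi_i^2+\tfrac12\log2\pi+\log\sigma_i+\log\operatorname{sech}^2(\mu_i+\sigma_i\xi_i)\big],\tag{7}$$
and $|(\log\operatorname{sech}^2)'|\le2$. Together with Lemma 1 and Assumption 2, these facts give
$$\|\theta_{t+1}\|^2=\|\theta_t\|^2(1+\omega_t^2),\qquad \omega_t\le\frac{C\beta\sqrt{V_t}\,(1+\|\xi_t\|)}{\|\theta_t\|^2}.\tag{8}$$
Every point on the segment from $\theta_t$ to $\theta_{t+1}$ has norm at least $\|\theta_t\|$. Thus $\mu$ and $\log\sigma$ change by at most $L\omega_t$. Total variation between normal laws is Lipschitz in these parameters when $\log\sigma$ is bounded, so
$$d_t\le C\min(1,\omega_t),\tag{9}$$
with $C$ depending only on $L$ and $m$.

**Step II: Bounding the critic relative to the actor.** Define
$$U_t=\frac{V_t}{\|\theta_t\|^2},\qquad J=1-\frac{\|\theta_t\|^2}{\|\theta_{t+n}\|^2}\in[0,1),\qquad \iota=\sqrt{\mathbb E_tJ}.$$
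For $j<n$, (8) gives $J\ge\omega_{t+j}^2/(1+\omega_{t+j}^2)\ge\frac12\min(1,\omega_{t+j}^2)$. Hence $D_t\le C\iota$ by (9).

Also, $V_t-V_{t+n}\le2\|w_t\|\|w_{t+n}-w_t\|$. By (4), Cauchy–Schwarz and $J^2\le J$, we get $\mathbb E_t[(V_t-V_{t+n})J]\le C\alpha\iota V_t$. Combining these bounds with (5),
$$\begin{aligned}
\|\theta_t\|^2\,\mathbb E_tU_{t+n}&=\mathbb E_tV_{t+n}-\iota^2V_t+\mathbb E_t[(V_t-V_{t+n})J]\\
&\le(1-\alpha+C_1\alpha\iota-\iota^2)V_t+C\alpha.
\end{aligned}$$
Since $C_1\alpha\iota-\iota^2\le C_1^2\alpha^2/4$, the factor multiplying $V_t$ is at most $1-\alpha/2$ for $\alpha\le\alpha_1:=\min(\alpha_0,2/C_1^2)$. As $\|\theta_t\|\ge\|\theta_0\|$, it follows that $\mathbb EU_t$ is bounded along multiples of $n$.

**Step III: Bounding the critic.** By (4), (8) and (9), $D_t\le C\beta\sqrt{V_t}/\|\theta_t\|^2$. Concavity of the square root and (5) give
$$\mathbb E_t\sqrt{V_{t+n}}\le\sqrt{V_t}+\frac{\mathbb E_tV_{t+n}-V_t}{2\sqrt{V_t}}\le\Big(1-\frac\alpha2\Big)\sqrt{V_t}+C\alpha\beta U_t+C\alpha.$$
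By Step II, $\mathbb E\sqrt{V_t}$ is bounded along multiples of $n$. Inequality (4) covers the remaining times. ∎

## C Proofs of the Divergence Results

For problems of the form (1), we regard $h$ as a function of $u=\operatorname{artanh}a$ and put $u_t=\theta_t+\xi_t$. Lemma 1 and (7) give
$$g_t=\partial_uh\cdot\Big(x_t-\frac{y_th}{\sqrt{1-h^2}}\Big)-2\eta\tanh u_t,\tag{10}$$
where $h$ and $\partial_uh$ are evaluated at $(S_t,u_t)$. Since $|\log\operatorname{sech}^2u|\le2|u|$,
$$|r_t|\le2\eta|\theta_t|+Z_t,\qquad Z_t:=|R_{t+1}|+\eta\big(1+2|\xi'_t|+\tfrac12\xi_t'^2\big).\tag{11}$$
The function $\psi(u)=\operatorname{sech}^2u=1-a^2$ satisfies
$$e^{-2|u|}\le\psi(u)\le4e^{-2|u|},\qquad e^{-2|v|}\le\frac{\psi(u+v)}{\psi(u)}\le e^{2|v|}.\tag{12}$$
We repeatedly use that the second coordinate of $\gamma\phi'_t-\phi_t$ has absolute value at most $1$.

### C.1 Supporting Lemmas for Proving Theorems 1 and 2(b)

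**Lemma 3.** *Let $W_i\ge0$ be adapted to $(\mathcal H_i)$. Let $\rho>0$, $W_*\ge1$ and $c_i\in(0,1)$ be deterministic. Suppose that, whenever $W_i\ge W_*$,*
$$\mathbb E\big[\min(1,W_{i+1}^{-\rho})\,\big|\,\mathcal H_i\big]\le(1-c_i)W_i^{-\rho}.$$
*If $W_0\ge2^{1/\rho}W_*$, then with probability at least $\frac12$ we have $W_i\ge W_*$ for all $i$ and $\inf_iW_i^\rho\prod_{j<i}(1-c_j)>0$.*

*Proof.* Let $\tau$ be the first $i$ with $W_i<W_*$. The process
$$M_i=\min(1,W_{i\wedge\tau}^{-\rho})\Big/\prod_{j<i\wedge\tau}(1-c_j)$$
is a nonnegative supermartingale, so it is almost surely bounded. On $\{\tau<\infty\}$ we have $M_\tau\ge W_*^{-\rho}\ge2M_0$. The maximal inequality gives $\mathbb P(\tau<\infty)\le\frac12$. ∎

**Lemma 4.** *Let $\mathcal D=\{\|w_t\|\to\infty\}$. Suppose that for every $M$ there is $p_M>0$ such that, for all $t$, $\mathbb P(\mathcal D|\mathcal F_t)\ge p_M$ on $\{\|w_t\|\le M\}$. Then $\mathbb P(\mathcal D)=1$.*

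*Proof.* Outside $\mathcal D$, some integer $M$ satisfies $\|w_t\|\le M$ infinitely often, so $\mathbb P(\mathcal D|\mathcal F_t)\not\to0$. By Lévy's zero–one law, $\mathbb P(\mathcal D|\mathcal F_t)\to0$ almost surely outside $\mathcal D$. ∎

In the next lemma and in Appendix C.2, constants may depend on $\gamma,\alpha,\beta,\eta$ but not on the initialization. Put $\chi=\alpha(1-\gamma)\in(0,1)$.

**Lemma 5.** *Under the conditions of Theorem 1, start in state 0, and let $T+1$ be the time of the first visit to state 1. Then $T<\infty$ almost surely, $x_{T+1}=x_0$, and*
$$\mathbb Ee^{|\theta_T|}\le C,\qquad \mathbb E|y_T|\le C\big(1+|y_0|e^{-\chi|\theta_0|}\big).$$

*Proof.* For $t\le T$ we have $h=0$. Thus $x$ does not change, and $\theta_{t+1}=\theta_t-2\eta\beta\tanh u_t$ moves by at most $1$. On $\{T\ge t\}$, (12) gives
$$ce^{-2|\theta_t|}\le\mathbb P(T=t|\mathcal F_t)\le Ce^{-2|\theta_t|}.$$
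In particular, the expected number of $t\le T$ with $|\theta_t|<2$ is at most $C$.

Let $b=2\eta\beta\,\mathbb E\tanh(2+\xi)>0$. When $t\le T$ and $|\theta_t|\ge2$, the sign of $\theta$ does not change, so $\mathbb E_t|\theta_{t+1}|\le|\theta_t|-b$. Summing the increments of $|\theta_t|$ over $t\le T$ shows that $\mathbb ET<\infty$.

In the same range, Jensen's inequality gives $\mathbb E_te^{-|\theta_{t+1}|}\ge(1+b)e^{-|\theta_t|}$. Summing the increments of the bounded process $e^{-|\theta_t|}$ shows that $\mathbb E\sum_{t\le T}e^{-|\theta_t|}\le C$. Therefore
$$\mathbb Ee^{|\theta_T|}\le C\,\mathbb E\sum_{t\le T}e^{|\theta_t|}e^{-2|\theta_t|}\le C.$$

For $t<T$, we have $y_{t+1}=(1-\chi)y_t+\alpha r_t$ and $|\theta_t|\le|\theta_T|+T-t$. The latter implies $(1-\chi)^T\le e^{|\theta_T|-\chi|\theta_0|}$. By (11),
$$|y_T|\le e^{|\theta_T|-\chi|\theta_0|}|y_0|+\alpha\sum_{t<T}(1-\chi)^{T-1-t}\big[2\eta(|\theta_T|+T-t)+Z_t\big].$$
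The variables $Z_t$ are independent of $T$, because the actor does not use the critic in state 0. Taking expectations completes the proof. ∎

### C.2 Proof of Theorem 1

Call a configuration *ready* if $S=0$ and $|y|\le e^{\chi|\theta|}$. We start at time 0 from a ready configuration with $W=|x_0|$ large, and follow one lap until the return to state 0 at time $T+3$. All asymptotic notation is uniform over ready configurations as $W\to\infty$.

**Step I: A lap preserves readiness.** Put $\ell=\frac1{20}\log W$. Let $\mathcal G$ be the event that

- $|\theta_T|\le\ell$ and $|y_T|\le W^{1/2}$;
- $\xi_{T+1},\xi_{T+2}$, and $\xi'_t,R_{t+1}$ for $T\le t\le T+2$, all lie in $[-\ell,\ell]$;
- $|u_{T+1}|\ge W^{-1/20}$.

Lemma 5, Markov's inequality and standard normal bounds give $\mathbb P(\mathcal G^c)\le CW^{-1/20}$.

The first features of the bootstrap action in state 1, the executed action in state 1, and the bootstrap action in state 2 are respectively
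$$H^-=\varepsilon\psi(\theta_T+\xi'_T),\qquad H=\varepsilon\psi(\theta_{T+1}+\xi_{T+1}),\qquad H'=\tfrac12\psi(\theta_{T+1}+\xi'_{T+1}).$$
On $\mathcal G$, both $r_T$ and $r_{T+1}$ are $O(\log^2W)$. The update at time $T$ gives $|y_{T+1}|\le H^-W+O(W^{1/2})$. The update at time $T+1$ then gives $\|w_{T+2}\|=O(W)$ and
$$\frac{x_{T+2}}{x_0}\ge1+\alpha X-O(W^{-1/2}),\qquad X:=H(\gamma H'-H-H^-).$$

At time $T+1$, the bracket in (10) has absolute value between $W/2$ and $2W$. Also, $|u_{T+1}|\le2\ell+1$, so
$$|\partial_uh|=2\varepsilon\psi(u_{T+1})|\tanh u_{T+1}|\ge cW^{-1/5}W^{-1/20}.$$
Hence $cW^{3/4}\le|\theta_{T+2}|\le CW$.

At time $T+2$, it follows that $h$ and $|\partial_uh|$ are at most $Ce^{-cW^{3/4}}$, while $\delta_{T+2}=O(W)$. Therefore
$$x_{T+3}=x_{T+2}+o(1),\qquad |\theta_{T+3}|\ge cW^{3/4},\qquad |y_{T+3}|=O(W).$$
So on $\mathcal G$ the configuration at time $T+3$ is ready, and $|x_{T+3}|\ge W(1+\alpha X-o(1))$.

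**Step II: A lap has positive logarithmic gain.** Condition on $\theta_T$ and $\theta_{T+1}$, which differ by at most $1$. The three noises in $H^-,H,H'$ remain independent standard normals. Since $|X|\le H\le\frac12$, (12) gives absolute constants $k_1,k_2>0$ such that
$$\mathbb E[X-X^2\,|\,\theta_T,\theta_{T+1}]\ge(k_1\gamma\varepsilon-k_2\varepsilon^2)\,\psi(\theta_{T+1})^2.$$
Choose $\varepsilon=\min\{\frac12,k_1\gamma/(2k_2)\}$, which depends only on $\gamma$. By Jensen's inequality and Lemma 5, $\mathbb E\psi(\theta_{T+1})^2\ge e^{-4\mathbb E|\theta_{T+1}|}\ge c$.

Let $\Lambda=\log(1+\alpha X)$. Then $|\Lambda|\le1$ and $\Lambda\ge\alpha(X-X^2)$, so $\mathbb E\Lambda\ge c_*$ for a constant $c_*>0$. With $\rho=\min(c_*/2,1/40)$,
$$\mathbb Ee^{-\rho\Lambda}\le1-\rho c_*+\rho^2\le1-\rho c_*/2.$$
Set $W^+=|x_{T+3}|$ on $\mathcal G$ and $W^+=0$ otherwise. Then
$$\mathbb E\min\big(1,(W^+)^{-\rho}\big)\le\big(1-\rho c_*/2+o(1)\big)W^{-\rho}+CW^{-1/20}\le(1-\rho c_*/4)W^{-\rho}$$
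for all large $W$. Apply Lemma 3 to successive laps. There is $\overline W$ such that, from any ready configuration with $|x|\ge\overline W$, with probability at least $\frac12$ every lap is good and $|x_t|\to\infty$.

**Step III: Reaching a ready configuration.** Suppose $\|w\|\le M$, with the state and $\theta$ arbitrary. By Lemma 4, it suffices to reach a ready configuration with $|x|\ge\overline W$, with probability bounded below in terms of $M$. All bounds in this step may depend on $M$.

If the state is 1 or 2, restrict the normal variables in the at most two steps before state 0 to $[-1,1]$. In these steps, $h$ and $|\partial_uh|$ are at most $Ce^{-2|\theta|}$, and $|r|\le C(1+|\theta|)$. Each step therefore changes $x$ and $\theta$ by a bounded amount, and changes $y$ by at most $C(1+|\theta|)$. We thus reach state 0 with $|x|\le C$ and $|y|\le C(1+|\theta|)$.

Restart the clock there. By Lemma 5, $|\theta_T|+\|w_T\|\le C$ with probability at least $\frac12$. Restrict $R_{T+1}$, $R_{T+2}$ and the remaining action noises through time $T+3$ to $[-1,1]$. State 2 is then reached with bounded parameters, and the executed feature $h$ there is bounded below.

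The reward $R_{T+3}$ contributes $\alpha hR_{T+3}$ to $x$. It therefore places $x_{T+3}$ in $[\overline W,\overline W+1]$ with probability bounded below, and on that event $y_{T+3}$ and $\theta_{T+3}$ are bounded. With probability bounded below, the agent next stays in state 0 and $R_{T+4}$ places $y_{T+4}$ in $[-1,1]$. The resulting configuration is ready. ∎

### C.3 Proof of Theorem 2(b)

**Step I: Constructing the problem.** The construction makes the Cauchy–Schwarz step in (3) nearly tight. Let $\Delta=\sqrt{2k}$. For $\ell\in(0,1)$, define
$$F(u)=c_\ell\exp\big(\Delta\operatorname{artanh}(\ell\tanh u)\big),$$
where $c_\ell$ is chosen so that $\mathbb EF(\xi)^2=1$. The function $F$ is increasing, bounded, and bounded away from zero, and $F'\ge c\psi$. By dominated convergence, as $\ell\uparrow1$,
$$\mathbb EF(\Delta+\xi)\to\frac{\mathbb Ee^{\Delta(\Delta+\xi)}}{(\mathbb Ee^{2\Delta\xi})^{1/2}}=e^k>\frac1\gamma.$$
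Fix $\ell$ with $\Gamma:=\gamma\,\mathbb EF(\Delta+\xi)>1$, and fix an integer $n$ with $(n-2)\Gamma>n$. Set
$$z_0=\tfrac12(\sup F)^{-n},\qquad c_0=\tfrac14z_0^2\big((n-2)\Gamma-n\big),\qquad \kappa=\min\big(\tfrac12,c_0/n\big).$$
Choose an integer $n'$ with $\kappa(n'-1)(1-\gamma)\ge2n+3$, and let $N=n+n'$.

The process runs in laps of $n$ *active* steps followed by $n'$ *idle* steps. Idle states have $h=0$. An active state is a pair $(j,z)$ with $0\le j<n$ and $z_0(\inf F)^j\le z\le z_0(\sup F)^j$. Its first feature is
$$h\big((j,z),u\big)=\begin{cases}zF(u),&j\text{ even},\\ zF(\Delta-u),&j\text{ odd}.\end{cases}$$
Each lap starts at $(0,z_0)$. For $j<n-1$, the successor of $(j,z)$ is $(j+1,h)$, where $h$ is evaluated at the executed action.

In active states, $h_{\min}\le h\le\frac12$ for some $h_{\min}>0$, and $h$ is smooth in $a\in[-1,1]$. Every $N$ consecutive steps contain an idle and an active state, and $\theta$ is bounded. Assumption 1 therefore holds, with constants independent of the step sizes. Since $\theta\in[0,\Delta]$, the per-step KL divergence is at most $\Delta^2/2=k$.

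**Step II: The actor oscillates.** We treat all schedules together, with constant step sizes given by $p=q=0$. Suppose a lap starts at time $t$ with $w_t=(x,y)$, where $|y|\le\kappa x$ and
$$W:=x(1+t)^{-2(p+q)}\ge W_*.$$
We will take $\alpha$ small, and then take $W_*$ large and $t\ge t_0$ for a large $t_0$. When $p=q=0$, we can take $t_0=0$. The constants $C$ and $c$ below depend only on $\gamma,k,\eta$.

Let $\mathcal G$ be the event that all normal variables in the lap have absolute value at most $\frac14\log x$. Then $\mathbb P(\mathcal G^c|\mathcal F_t)\le C/x$. On $\mathcal G$, we have $|r|\le C\log^2x$, and the weights stay within $C\alpha_tx\le x/8$ of $w_t$ throughout the lap.

At active step $j$, the bracket in (10) is therefore at least $x/4$, and $(-1)^j\partial_uh\ge cx^{-1/2}$. Hence
$$(-1)^j\beta_{t+j}g_{t+j}\ge\beta_{t+j}(c\sqrt x-2\eta)\ge\Delta$$
for large $W_*$. After projection, $\theta=\Delta$ following each even active step, and $\theta=0$ following each odd one.

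On $\mathcal G$, the executed first features are thus
$$H_0=z_0F(\theta_t+\xi_t),\qquad H_j=H_{j-1}F\big((-1)^j\xi_{t+j}\big)\quad(1\le j<n).$$
The bootstrap actions use the parameter from before the update, so their first features are
$$H'_j=H_jF\big(\Delta-(-1)^j\xi'_{t+j}\big)\quad(1\le j\le n-2).$$
Use these formulas to define $H_j$ and $H'_j$ off $\mathcal G$ as well, and put
$$X=\gamma\sum_{j=1}^{n-2}H_jH'_j-\sum_{j=0}^{n-1}H_j^2.$$
The variable $X$ is bounded. By independence, $\mathbb E_tH_j^2=\mathbb E_tH_0^2$ and $\gamma\,\mathbb E_tH_jH'_j=\Gamma\,\mathbb E_tH_0^2$. Since $\theta_t\ge0$ and $F$ is increasing, $\mathbb E_tH_0^2\ge z_0^2$. Consequently $\mathbb E_tX\ge4c_0$.

**Step III: The critic grows inside an invariant cone.** Let $\zeta=\alpha_t+(\log^2x)/x+p/(1+t)$, which our choices make as small as needed. On $\mathcal G$, throughout the lap,
$$\alpha_{t+j}=\alpha_t(1+O(\zeta)),\qquad \delta_{t+j}=(\gamma\phi'_{t+j}-\phi_{t+j})^\top w_t+O(\zeta x).$$
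The leading term of $\delta$ equals $-(1-\gamma)y$ on the $n'-1$ transitions between idle states. On the other $n+1$ transitions, its absolute value is at most $x/2+|y|\le x$. Only active steps change $x$, and the bootstrap features omitted from $X$ are nonnegative. The weights $(x^+,y^+)$ at the end of the lap therefore satisfy
$$\begin{aligned}
x^+&\ge x\big(1+\alpha_t(X-n\kappa-C\zeta)\big),\\
|x^+-x|&\le\alpha_tx(n+C\zeta),\\
|y^+|&\le\big(1-\alpha_t(n'-1)(1-\gamma)\big)\kappa x+\alpha_tx(n+1+C\zeta).
\end{aligned}$$
Take $C\zeta\le\min(1,c_0)$. The choices of $\kappa$ and $n'$ give
$$x^+\ge x\big(1+\alpha_t(X-2c_0)\big),\qquad |y^+|\le\kappa x-\alpha_tx(n+1)\le\kappa x^+.$$

Set $W^+=x^+(1+t+N)^{-2(p+q)}$ on $\mathcal G$ and $W^+=0$ otherwise. A second-order expansion gives
$$\begin{aligned}
\mathbb E_t\min\big(1,(W^+)^{-1/2}\big)&\le W^{-1/2}\Big[(1-c_0\alpha_t+C\alpha_t^2)\Big(1+\frac N{1+t}\Big)^{p+q}+\frac{CW^{1/2}}x\Big]\\
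&\le\big(1-\tfrac12c_0\alpha_t\big)W^{-1/2}.
\end{aligned}$$
The last inequality uses $1/(1+t)=o(\alpha_t)$ and $W^{1/2}/x\le W_*^{-1/2}\alpha_t/\alpha$.

Apply Lemma 3 to successive laps with $\rho=\frac12$. If $W\ge4W_*$, then with probability at least $\frac12$ every later lap is good and $\liminf_t t^{p-1}\log\|w_t\|>0$.

**Step IV: Entering the cone.** Consider any full lap that ends at a time $t\ge t_0$, and let $\bar x=\max\{4W_*(1+t)^{2(p+q)},1/\kappa\}$. The reward in the last active step enters $x$ with coefficient at least $\alpha_th_{\min}$, and idle steps leave $x$ unchanged. The reward in the last idle step enters $y$ with coefficient at least $\alpha_t$.

These rewards are independent standard normals. Hence, with positive probability, the next lap starts with $x\in[\bar x,\bar x+1]$ and $|y|\le1$. Together with Step III, this proves the second claim.

For constant step sizes, suppose $\|w\|\le M$ at some time, and restrict all other normal variables to $[-1,1]$ until the end of the next full lap. The two rewards must then fall in intervals whose positions are bounded and whose lengths are bounded below. The probability of entering the cone is thus bounded below in terms of $M$. Lemma 4 gives almost sure divergence. ∎
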